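# EXCHANGING RELAXATION FOR TIME REVERSAL IN CONTROL SYSTEMS: THE NUMBER OF BACKWARD ARCS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The end point of a relaxed trajectory need not be reachable with an ordinary control. In his study of the weak formulation of optimal control, Lewis noticed that signed measures allow arcs which run backwards in time. We ask whether such arcs can take the place of relaxation, and how many are needed.

Let the dynamics be bounded and continuous, with state in $\mathbb R^n$, and let every relaxed control have unique solutions in both directions of time. We show that the ends of any relaxed trajectory are joined, arbitrarily near to it, by a chain of forward and backward arcs with piecewise constant ordinary controls, at most $(1+o(1))\,n/\ln n$ of them backward. No controllability is assumed, and the bound depends on $n$ alone. For dynamics continuously differentiable in the state, the worst case is asymptotic to $n/\log_2 n$. Infinitely differentiable systems with two control values attain this rate.

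## NOTATION

$T=[t_0,t_1]$ is a fixed time interval and $\Omega$ is a compact metric space of control values. $Q^d$ denotes $[0,1]^d$, and $Q^0$ is a point. A *step control* is a piecewise constant function from $T$ to $\Omega$. We put $0\log 0=0$.

## Chapter 0. INTRODUCTION

The equivalence of an optimal control problem with a convex program over positive measures, due to Vinter and Lewis [Lew], [V.L.], is a theorem about relaxed controls. Ordinary trajectories approximate relaxed ones [War], but they may miss a prescribed end point. For instance, the system $\dot p=u$, $\dot q=p^2$, $u=\pm1$, can rest at the origin under a relaxed control, while every ordinary control increases $q$.

In Appendix 6 of [Lew] the class of trajectories is enlarged in a second way. To evaluate a conjugate functional, Lewis gives up positivity of the measures. He then reaches new points by joining forward arcs to arcs along which time decreases, and calls these points *measure reachable*. We compare the two enlargements:

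*Can the end point of a relaxed trajectory always be reached with ordinary controls if backward arcs are admitted, and how many backward arcs does this take?*

Some related facts are known. For smooth vector fields, the orbit theorem of Sussmann and Stefan [Sus], [Ste] implies that some finite chain of arcs exists. Boutaib [Bou] draws a similar conclusion for rough driving signals. These results give no count, and for general points of an orbit no count in terms of the dimension is possible. In Lewis's example $\dot x=u$, $|u|\le1$, $0\le t\le1$, reaching $(x,1)$ from the origin takes about $|x|/2$ backward arcs.

Under the Lie rank condition, Krener's theorem [Kre] shows that one backward arc suffices, if it may extend to times before $t_0$. Grasse and Sussmann [G.S.] replace measurable controls by step controls in controllable $C^1$ systems. Curves along which time changes direction also occur in the work of Ambrosio and Bernard on signed solutions of the continuity equation [A.B.]. We know of no earlier bound in terms of the dimension without a rank or controllability hypothesis, even for $C^\infty$ systems.

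Our upper bounds descend from Krener's method of raising the dimension of a reachable family until it stops growing; see also [BCFS]. Gaining one dimension per arc would give a bound linear in $n$. We show that a trajectory which is hard to replace yields many new dimensions along each arc, and this accounts for the logarithm. Where there are no derivatives, rank is replaced by separation of the opposite faces of a cube, a classical test of dimension [H.W.]. The two counting arguments have counterparts in the theory of universal trees [Cz]. The examples use the elementary lower bound in the Prouhet–Tarry–Escott problem.

The plan is as follows. Chapter 1 describes the system and Chapter 2 states the results. Chapter 3 treats short pieces of a trajectory. The upper bounds occupy Chapters 4 and 5, and the examples Chapter 6. The last chapter considers the duration of the backward arcs.

## Chapter 1. THE CONTROL SYSTEM - ZIGZAGS

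### §1.1 Relaxed Controls

Let $f:\mathbb R^n\times T\times\Omega\to\mathbb R^n$ be bounded and continuous. A relaxed control $\nu$ is a measurable family $\{\nu_t\}$ of probability measures on $\Omega$. Its trajectories are the solutions of

$$\dot x(t)=\int_\Omega f(x(t),t,u)\,d\nu_t(u).$$

We use one of two hypotheses.

**(U)** For each relaxed control, exactly one trajectory on $T$ passes through each point of $\mathbb R^n\times T$.

**(C)** The derivative $f_x$ exists and is continuous in $(x,t,u)$.

Hypothesis (C) implies (U), and so does a Lipschitz or Osgood condition in $x$. We always assume (U).

Give the relaxed controls the weak * topology, in which convergence means convergence of $\iint g(t,u)\,d\nu_t\,dt$ for all continuous $g$. We take three standard facts from [War]:

- the space of relaxed controls is compact and metrizable;
- the step controls are dense in it;
- a uniform limit of trajectories whose controls converge is a trajectory of the limiting control.

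Let $X^\nu_{t,s}(x)$ be the state at time $t$ of the $\nu$-trajectory through $(x,s)$. By these facts, Ascoli's theorem and (U), it is continuous in $(\nu,t,s,x)$.

**Lemma (1.1)**

For each relaxed control $\nu$ there is a continuous path $\theta\mapsto\nu^\theta$, $0\le\theta\le1$, such that $\nu^0=\nu$ and $\nu^\theta$ is a step control for $\theta>0$.

Suppose (C) holds and a finite set $P\subset T$ is given. Then the path can be chosen so that $X^{\nu^\theta}_{t,s}(x)$ is $C^1$ in $(\theta,x)\in(0,1)\times\mathbb R^n$ for all $s,t\in P$.

**Proof**

Take step controls $v^j\to\nu$. For $1/(j+1)\le\theta\le1/j$, let $\nu^\theta$ equal $v^j$ before a time $r(\theta)$ and $v^{j+1}$ after it, where $r(\theta)$ increases continuously from $t_0$ to $t_1$. Splicing two controls is jointly continuous in the controls and the splicing time. Hence the path is continuous, including at $\theta=0$.

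Now assume (C). Mark the ends of $T$, the points of $P$, and the switching times of $v^j$ and $v^{j+1}$. Between consecutive marked times the flow is $C^1$ in $(r,x)$, with derivatives continuous up to those times. It suffices to take $r(\theta)$ of class $C^1$ with zero derivative whenever its value is marked. □

### §1.2 Zigzags

An *arc* is the graph of a trajectory with a step control, over a closed subinterval of $T$, together with a direction of travel, forward or backward. An arc over a single instant may be given either direction. A *zigzag* is a finite sequence of arcs, each beginning where the previous one ends. The number of control switchings within an arc is not restricted.

Fix a relaxed trajectory $x(\cdot)$ with control $\nu$, and a path $\nu^\theta$ as in (1.1). Write $y(t)=(x(t),t)$, and fix an open neighbourhood $G$ of $y(T)$ in $\mathbb R^n\times T$.

For $s\le t$, let $b(s,t)$ be the least number of backward arcs in a zigzag in $G$ from $y(s)$ to $y(t)$, with $b(s,t)=\infty$ if there is no such zigzag. Then $b(t,t)=0$ and

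$$b(r,t)\le b(r,s)+b(s,t)\qquad(r\le s\le t).\tag{1.2}$$

**Lemma (1.3)**

Let two zigzags in $G$ start at $y(s)$ and $y(t)$, where $s\le t$, and end at the same point. If each has $k$ arcs and corresponding arcs have the same direction, then $b(s,t)\le k$.

**Proof**

Follow the first zigzag and then retrace the second. Exactly one arc of each corresponding pair is travelled backwards. □

## Chapter 2. STATEMENT OF THE RESULTS

Put $B=b(t_0,t_1)$.

**Theorem (2.1)**

Under (U), $B$ is finite and $B(\ln B-2)\le n$.

**Theorem (2.2)**

Under (C), $B(\log_2B-2)\le n$.

**Theorem (2.3)**

For each integer $m\ge1$ there is a bounded $C^\infty$ system, with $\Omega=\{-1,1\}$ and

$$n\le m(\log_2m+3),$$

having a relaxed trajectory whose ends are joined by no zigzag with fewer than $m$ backward arcs. This remains true if the arcs may have arbitrary measurable ordinary controls and are not confined to a neighbourhood.

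Constant coordinates may be added to the systems in (2.3), so the three theorems give:

**Corollary (2.4)**

Let $\beta(n)$ be the largest value of $B$ over all systems in $\mathbb R^n$ satisfying (C), all their relaxed trajectories and all neighbourhoods $G$. Then

$$\beta(n)\sim\frac{n}{\log_2n}\qquad(n\to\infty).$$

For systems satisfying only (U), the corresponding maximum lies between $(1-o(1))\,n/\log_2n$ and $(1+o(1))\,n/\ln n$.

**Remarks**

(i) Integration with respect to $t$ along a zigzag from $y(t_0)$ to $y(t_1)$ defines a signed measure $\mu$ on $(x,t,u)$-space. It satisfies

$$\int(\phi_t+\phi_xf)\,d\mu=\phi(y(t_1))-\phi(y(t_0))\qquad\text{for all }\phi\in C^1.$$

This is the boundary condition of the weak problem in [Lew].

(ii) A bounded continuous cost integrand $\ell$ can be adjoined through the equation $\dot x_{n+1}=\ell$, which preserves (U). Thus, with $n+1$ in place of $n$ in (2.1), the zigzag can be chosen so that $\int\ell\,d\mu$ is exactly the cost of the relaxed pair. The same holds for (2.2) when $\ell_x$ is continuous.

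## Chapter 3. SHORT PIECES OF A RELAXED TRAJECTORY

### §3.1 Separating Maps

A continuous map $\Phi:Q^d\to\mathbb R^n$ *separates* if, for each $i$, the faces $\tau_i=0$ and $\tau_i=1$ have disjoint images. Its *gap* is the least distance between the images of opposite faces. For $d=0$ every map separates, with infinite gap.

**Lemma (3.1)**

If $\Phi:Q^d\to\mathbb R^n$ separates, then $d\le n$.

**Proof**

Choose smooth functions $\pi_i:\mathbb R^n\to\mathbb R$ with $\pi_i\circ\Phi\le-1$ on $\{\tau_i=0\}$ and $\pi_i\circ\Phi\ge1$ on $\{\tau_i=1\}$. By the Poincaré–Miranda theorem, $\pi\circ\Phi$ takes every value in $[-1,1]^d$. But a smooth map from $\mathbb R^n$ to $\mathbb R^d$ has an image of measure zero when $d>n$. □

**Lemma (3.2)**

Let $\Phi:Q^d\to\mathbb R^n$ separate with gap $\gamma$. Let $H:Q^d\times[0,1]\to\mathbb R^n$ be continuous, with $|H(\tau,\theta)-\Phi(\tau)|<\gamma/2$ throughout. Then each $H(\cdot,\theta)$ separates, and at least one of the following holds:

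(a) $H(\tau,0)=H(\tau',1)$ for some $\tau,\tau'$;

(b) for some $\delta\in(0,1)$, $H$ separates on the $(d+1)$-dimensional box $Q^d\times[\delta,1]$.

**Proof**

The inequality keeps the images of $\{\tau_i=0\}\times[0,1]$ and $\{\tau_i=1\}\times[0,1]$ apart. If (a) fails, the compact sets $H(Q^d,0)$ and $H(Q^d,1)$ are disjoint. So, then, are $H(Q^d,\delta)$ and $H(Q^d,1)$ for small $\delta$. □

In our applications a relaxed control is used only when $\theta=0$. The box in (b) therefore consists of genuine zigzags.

### §3.2 One Backward Arc Suffices Locally

A *$d$-cube at $s$* is a family of zigzags in $G$, indexed by $\tau\in Q^d$ and all starting at $y(s)$, such that:

- the number of arcs, their directions and their time intervals do not depend on $\tau$;
- the step controls of the arcs depend continuously on $\tau$;
- the final state $\Phi(\tau)$ is a separating map.

By (3.1), $d\le n$. If the same controls are applied from a nearby starting point, then by continuity and compactness the zigzags stay in $G$ and their final states are uniformly close to $\Phi$.

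**Proposition (3.3)**

There is a partition $t_0=r_0<r_1<\dots<r_M=t_1$ with $b(r_{i-1},r_i)\le1$ for every $i$. In particular, $B$ is finite.

**Proof**

Fix $t<t_1$, and consider the cubes at $t$ which consist of a single forward arc of positive duration. Any sufficiently short arc is such a cube, with $d=0$. Choose one of largest dimension $d$, with time interval $[t,t']$ and controls $v(\tau)$.

For $t<s<t'$, start at $y(t)$, use $\nu^\theta$ until time $s$, and use $v(\tau)$ afterwards. Let $H(\tau,\theta)$ be the state at time $t'$. Since $f$ is bounded, the state at time $s$ tends to $x(t)$ as $s\downarrow t$, uniformly in $\theta$. Hence, for all $s$ close enough to $t$, these trajectories lie in $G$ and (3.2) applies.

Alternative (b) would give a cube of the same kind with dimension $d+1$, so (a) holds. The trajectory with $\theta=0$ passes through $y(s)$. Thus a forward arc from $y(s)$ and a forward arc from $y(t)$ end at the same point, and $b(t,s)\le1$ by (1.3).

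Reversing time, we find likewise that for $t>t_0$ we have $b(s,t)\le1$ for all $s<t$ close enough to $t$.

Let $t^*$ be the supremum of those $t$ for which $[t_0,t]$ has a partition of the required kind. The second conclusion shows that the supremum is attained, and the first shows that $t^*=t_1$. □

We fix this partition and call its intervals *cells*.

## Chapter 4. THE BOUND FOR CONTINUOUS DYNAMICS

The starting point of a cube will be moved to and fro along the relaxed trajectory. The dimension rises whenever it passes over an interval on which $b$ exceeds the number of arcs in the cube.

**Lemma (4.1)**

Let $s<t$, and suppose there is a $d$-cube at $t$ with $k$ arcs, the first of them forward. Then there is such a $d$-cube at $s$. If $b(s,t)>k$, there is such a $(d+1)$-cube at $s$.

The same assertions hold for passing from $s$ to $t$ when the first arc is backward.

**Proof**

Start at $y(s)$, use $\nu^{\varepsilon\theta}$ until time $t$, and then follow the controls of the given cube. Let $H(\tau,\theta)$ be the final state, so that $H(\tau,0)=\Phi(\tau)$. For small $\varepsilon>0$ all these curves lie in $G$ and (3.2) applies.

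When $\theta>0$, the new piece and the first arc together form one forward arc. Hence $\theta=1$ gives a $d$-cube at $s$ with $k$ arcs.

Alternative (a) implies $b(s,t)\le k$, by (1.3). So if $b(s,t)>k$ then (b) holds, and this supplies the $(d+1)$-cube. The last assertion follows by reversing time. □

**Lemma (4.2)**

For each integer $j\ge1$ there are at least $\lfloor B/j\rfloor$ non-overlapping intervals $[s,t]\subset T$ with $b(s,t)\ge j$.

**Proof**

Put $s_0=t_0$. As long as it exists, let $s_{i+1}$ be the first partition point after $s_i$ with $b(s_i,s_{i+1})\ge j$. By (1.2) and (3.3), $b(s_i,s_{i+1})=j$. If the process stops at $s_J$, then $b(s_J,t_1)\le j-1$. Hence $B\le Jj+j-1$. □

**Proof of Theorem (2.1)**

Begin with the $0$-cube at $t_1$ consisting of one forward arc of zero duration. Using (4.1), move its starting point down to $t_0$ through the intervals given by (4.2) with $j=2$. The dimension increases by at least $\lfloor B/2\rfloor$.

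Now place a backward arc of zero duration in front, so that the cube has two arcs. Move its starting point up to $t_1$ through the intervals with $j=3$. The dimension increases by at least $\lfloor B/3\rfloor$.

Continue in this way, adding one arc at each change of direction. By (3.1),

$$n\ \ge\ \sum_{j=2}^{B}\Big\lfloor\frac Bj\Big\rfloor\ \ge\ B(\ln B-1)-B.\qquad\square$$

## Chapter 5. THE SHARP BOUND FOR DIFFERENTIABLE DYNAMICS

Assume (C). In Chapter 4 the places at which dimension was gained were unrelated from one passage to the next. With derivatives we can arrange that a cell which raises the rank of a long zigzag also raises the rank of its shorter initial parts. This improves the count.

### §5.1 Nested Increases of Rank

Choose the path of (1.1) with $P=\{r_0,\dots,r_M\}$, and put $L=n^2+n+1$. Let $s_0,s_1,\dots,s_{LM}$ run through the partition points in $L$ successive *sweeps*: from $t_1$ down to $t_0$, then up to $t_1$, and so on. Write

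$$p_a=x(s_a),\qquad g_a^\theta=X^{\nu^\theta}_{s_{a-1},s_a},$$

so that $g_a^0(p_a)=p_{a-1}$. For $0\le c\le a\le LM$, define a $C^1$ map on $(0,1)^a$ by

$$\Phi_{c,a}(\theta_1,\dots,\theta_a)=g_{c+1}^{\theta_{c+1}}\circ\dots\circ g_a^{\theta_a}(p_a),\qquad \Phi_{a,a}=p_a.$$

This is the final state of a zigzag which starts at $y(s_a)$ and visits the times $s_{a-1},\dots,s_c$. Replacing $\nu^\theta$ by $\nu^{\varepsilon\theta}$ for a small $\varepsilon$, we may suppose that all these zigzags lie in $G$.

**Proposition (5.1)**

There are non-empty open sets $U_a\subset(0,1)^a$ on which every $\Phi_{c,a}$ has constant rank $\rho(c,a)$, and integers $c_a\in\{0,\dots,a\}$, such that for $0\le c<a$:

(i) $\rho(c,a)\ge\rho(c,a-1)$, with strict inequality if $c\ge c_a$;

(ii) $\Phi_{c,a}(U_a)\subset\Phi_{c,a-1}(U_{a-1})$ if $c<c_a$.

**Proof**

The set $U_0$ is a point. Suppose $U=U_{a-1}$ has been found, and write $\rho_c=\rho(c,a-1)$. For $c<a$, regard $\Phi_{c,a}$ as a function $\Psi_c(\theta,\sigma)$ of $\theta\in U$ and $\sigma=\theta_a\in[0,1)$. It is $C^1$ where $\sigma>0$. Both it and its $\theta$-derivative are continuous up to $\sigma=0$, where $\Psi_c(\cdot,0)=\Phi_{c,a-1}$.

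Fix $\bar\theta\in U$ and put $o=(\bar\theta,0)$. Near $o$, the $\theta$-derivative of $\Psi_c$ has rank at least $\rho_c$. Define the open set

$$O_c=\{(\theta,\sigma):\ \sigma>0,\ \operatorname{rank}D\Psi_c(\theta,\sigma)>\rho_c\}.$$

*(a) Coordinates adapted to $c$.* Choose $\rho_c$ components of $\Psi_c$, and $\rho_c$ of the variables $\theta_{c+1},\dots,\theta_{a-1}$, whose Jacobian is invertible at $o$. Use these components, denoted by $\xi$, as coordinates in place of the chosen variables. Retain $\alpha=(\theta_1,\dots,\theta_c)$, the remaining variables $\eta$, and $\sigma$.

By the inverse function theorem with parameter $\sigma$, this identifies a neighbourhood of $o$ in $U\times[0,1)$ with a box. The change of coordinates and its inverse are $C^1$ for $\sigma>0$. Their derivatives in the variables other than $\sigma$ are continuous up to $\sigma=0$. After reordering components we have

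$$\Psi_c=(\xi,h(\xi,\eta,\sigma)),$$

and within the box

$$O_c=\{\sigma>0,\ (h_\eta,h_\sigma)\ne0\}.$$

Moreover, for $c'<c$,

$$\Psi_{c'}=W_{c'}(\alpha,\Psi_c),\qquad W_{c'}(\alpha,\cdot)=g_{c'+1}^{\theta_{c'+1}}\circ\dots\circ g_c^{\theta_c},\tag{5.2}$$

and $W_{c'}$ is $C^1$.

*(b) The case $o\notin\overline{O_c}$.* Then $h$ is independent of $\sigma$ on a smaller box about $o$. So $\Psi_c$ maps that box into $\Psi_c(U,0)=\Phi_{c,a-1}(U)$.

*(c) The increases can be obtained simultaneously.* Let $c_a$ be the least $c$ with $o\in\overline{O_c}$, and put $c_a=a$ if there is none. We claim that

$$o\in\overline{O_{c_a}\cap\dots\cap O_c}\qquad(c_a\le c<a).$$

Suppose $c>c_a$ is the first index for which this fails, and put $O'=O_{c_a}\cap\dots\cap O_{c-1}$. In the coordinates adapted to $c$, there is a box about $o$ which meets $O'$ and does not meet $O'\cap O_c$.

Take a point $(\alpha,\xi,\eta,\sigma_1)$ of $O'$ in this box. Keep $\alpha,\xi,\eta$ fixed, and let $\sigma_0\ge0$ be least such that the segment $\sigma_0<\sigma\le\sigma_1$ lies in $O'$.

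Near each point of this segment we have $h_\eta=0$ and $h_\sigma=0$, so $h$ is locally a function of $\xi$ alone. Therefore $\Psi_c$ and $D\Psi_c$ are constant along the segment. By (5.2), each $D\Psi_{c'}$ with $c'<c$ is also constant along it, and $\partial_\sigma\Psi_{c'}=0$ there.

By continuity, at the end $\sigma=\sigma_0$ the derivative of $\Psi_{c'}$ with respect to $(\alpha,\xi,\eta)$ still has rank greater than $\rho_{c'}$, for every $c'$ with $c_a\le c'<c$. If $\sigma_0>0$, that end lies in the open set $O'$, contrary to the choice of $\sigma_0$. If $\sigma_0=0$, then $\Phi_{c_a,a-1}$ has rank greater than $\rho_{c_a}$ at a point of $U$, which is also impossible. This proves the claim.

*(d) Choice of $U_a$.* Take an open neighbourhood of $o$ on which each $\Psi_c$ has rank at least $\rho_c$, and on which the inclusion of (b) holds for all $c<c_a$. Intersect it with $\{\sigma>0\}$ and with all the sets $O_c$, $c_a\le c<a$. By (c), the result is open and non-empty.

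Finally, for each $c$ in turn, pass to the open subset on which the rank of $\Psi_c$ is greatest. The resulting set $U_a$ has the required properties. □

### §5.2 Weights on the Cells

A *block* is an interval $I=[s,t]$ made up of consecutive cells. We write $b(I)=b(s,t)$, and give the empty block the value $0$.

**Proposition (5.3)**

The cells can be given non-negative integer weights, with sum at most $n$, so that for every non-empty block $I$,

$$b(I)\le1+(\text{the largest weight of a cell in }I).$$

**Proof**

For $1\le a\le LM$, let $\lambda_a$ be the number of multiples $c$ of $M$ with $c_a\le c<a$. Ranks never exceed $n$, so by (5.1)(i) each of the numbers $0,M,\dots,(L-1)M$ is counted for at most $n$ values of $a$. Hence $\sum_a\lambda_a\le Ln$.

Since $(L-n)(n+1)>Ln$, there is a $k$ with $n<k\le L$ for which

$$\sum_{(k-1)M<a\le kM}\lambda_a\le n.$$

These indices make up the $k$th sweep, which passes over each cell once. Give the weight $\lambda_a$ to the cell between $s_{a-1}$ and $s_a$.

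Let the block $I$ correspond to the indices $a'<a\le a''$ of this sweep. Let $j$ be one more than its largest weight, so that $j\le n+1\le k$, and put $c=(k-j)M$.

For each index $a$ of the block we have $c<c_a$. Otherwise the $j$ multiples $c,c+M,\dots,(k-1)M$ would all be counted in $\lambda_a$. Repeated use of (5.1)(ii) now gives

$$\Phi_{c,a''}(U_{a''})\subset\Phi_{c,a'}(U_{a'}).$$

Thus two zigzags, starting from the points of the relaxed trajectory at the two ends of $I$, end at the same point. Each has one arc, possibly of zero duration, for each of the sweeps $k,k-1,\dots,k-j+1$. By (1.3), $b(I)\le j$. □

### §5.3 Completion of the Proof of Theorem (2.2)

Put $F(m)=(m+1)\log_2(m+1)-2m$, and let $w(I)$ be the total weight of a block $I$. We show, by induction on the number of cells, that

$$w(I)\ge F(m)\qquad\text{for every integer }m\text{ with }0\le m\le b(I).$$

This is clear for $m=0$. If $m\ge1$, then $I$ is non-empty and by (5.3) contains a cell of weight at least $m-1$. Removing that cell leaves two blocks $I_1,I_2$, possibly empty. By (1.2) and (3.3), $b(I_1)+b(I_2)\ge m-1$.

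Choose integers $m_i$ with $0\le m_i\le b(I_i)$ and $m_1+m_2=m-1$. The inductive hypothesis and the convexity of $z\log_2z$ give

$$
\begin{aligned}
w(I)&\ge m-1+F(m_1)+F(m_2)\\
&\ge m-1+(m+1)\log_2\frac{m+1}{2}-2(m-1)=F(m).
\end{aligned}
$$

Taking $I=T$ and $m=B$, we obtain $n\ge F(B)\ge B(\log_2B-2)$. □

## Chapter 6. SYSTEMS REQUIRING MANY BACKWARD ARCS

In this chapter $T=[0,1]$ and $\Omega=\{-1,1\}$, and arcs may have any measurable control with values in $\Omega$. For a vector $v$, put $\kappa(v)=|v|^2/(1+|v|^2)$.

**Definition (6.1)**

A bounded $C^\infty$ system $f$ is *$m$-resistant* if:

(i) $f$ vanishes for $t$ near $0$ and near $1$;

(ii) $f(0,t,1)+f(0,t,-1)=0$ for all $t$;

(iii) every zigzag from $(0,0)$ to $(0,1)$ has at least $m$ backward arcs.

By (ii), $x\equiv0$ is a relaxed trajectory of such a system.

**Lemma (6.2)**

There is a $1$-resistant system in $\mathbb R^2$.

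**Proof**

Let $a\ge0$ be smooth, not identically zero, and compactly supported in $(0,1)$. Take

$$\dot p=a(t)u,\qquad\dot q=a(t)\kappa(p).$$

A zigzag without backward arcs is an ordinary trajectory. If $q(0)=q(1)$ along it, then $p=0$ on the open set where $a>0$. This contradicts $|\dot p|=a$ almost everywhere. □

**Proposition (6.3)**

Let $f_i$ be an $m_i$-resistant system in $\mathbb R^{n_i}$ for $i=1,2$, and put $m=m_1+m_2$. Then there is an $m$-resistant system in $\mathbb R^{n_1+n_2+m}$.

**Proof**

The state is $(\xi,\eta,z)\in\mathbb R^{n_1}\times\mathbb R^{n_2}\times\mathbb R^m$. Let $a\ge0$ be smooth and compactly supported in $(\frac13,\frac23)$, with integral $1$. Extend each $f_i$ by zero outside $0\le t\le1$, and set

$$\dot\xi=3f_1(\xi,3t,u),\qquad\dot\eta=3f_2(\eta,3t-2,u),\qquad\dot z_i=a(t)\,\kappa(\xi,\eta)^i\quad(1\le i\le m).$$

Conditions (i) and (ii) are clear. Suppose that a zigzag from $(0,0)$ to $(0,1)$ has at most $m-1$ backward arcs.

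Consider its maximal stays in the region $\frac13\le t\le\frac23$. During each stay $\xi$ and $\eta$ are constant, and hence so is $\kappa=\kappa(\xi,\eta)$. There are three kinds of stay:

- an *upward crossing*, from $t=\frac13$ to $t=\frac23$, adds $(\kappa,\kappa^2,\dots,\kappa^m)$ to $z$;
- a *downward crossing* subtracts this vector;
- a stay which begins and ends on the same side leaves $z$ unchanged.

The crossings alternate, so there are $l+1$ upward and $l$ downward crossings for some $l\ge0$. Each downward crossing uses part of a backward arc. No arc serves two of them, because an upward crossing lies between. Hence $l+1\le m$.

Let $\kappa_0,\dots,\kappa_l$ be the values of $\kappa$ on the upward crossings, and $\kappa'_1,\dots,\kappa'_l$ its values on the downward ones. Put $\kappa_0'=0$. Since $z$ returns to zero,

$$\sum_{j=0}^{l}\kappa_j^{\,i}=\sum_{j=0}^{l}(\kappa'_j)^i\qquad(1\le i\le l+1).$$

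By Newton's identities, the two lists agree up to order. So $\xi=0$ and $\eta=0$ on some upward crossing.

Cut the zigzag at a point of that crossing which is interior to a forward arc. The map $(\xi,\eta,z,t)\mapsto(\xi,\min\{3t,1\})$ takes arcs to arcs of $f_1$ with the same direction. It takes the first part to a zigzag of $f_1$ from $(0,0)$ to $(0,1)$. The first part therefore has at least $m_1$ backward arcs.

In the same way, using $(\eta,\max\{3t-2,0\})$, the second part has at least $m_2$. No backward arc was cut, so there are at least $m$ in all. This is a contradiction. □

**Proof of Theorem (2.3)**

We show by induction that there is an $m$-resistant system in dimension at most $m(\lceil\log_2m\rceil+2)$. For $m=1$ this is (6.2).

For $m\ge2$, apply (6.3) with $m_1=\lfloor m/2\rfloor$ and $m_2=\lceil m/2\rceil$. Since $\lceil\log_2m_i\rceil\le\lceil\log_2m\rceil-1$, the dimension is at most $m(\lceil\log_2m\rceil+1)+m$, as required. □

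## Chapter 7. DISCUSSION AND FUTURE DIRECTIONS

### §7.1 The Duration of the Backward Arcs

The negative part of the measure of a zigzag has mass at most the total duration of the backward arcs. This duration can be made as small as we please.

**Proposition (7.1)**

Under (U), for every $\varepsilon>0$ there is a zigzag in $G$ from $y(t_0)$ to $y(t_1)$ whose backward arcs have total duration at most $\varepsilon$.

**Proof**

Fix $t$. Let $d(\varepsilon)$ be the largest dimension of a cube at $t$ whose arcs, however many, have total duration at most $\varepsilon$. This is a non-decreasing function with values in $\{0,\dots,n\}$. It therefore has a constant value $d$ on some interval $(0,3\delta]$.

Let $s\in T$ with $|s-t|\le\delta$, let $0<\varepsilon\le\delta$, and take a $d$-cube at $t$ of duration at most $\varepsilon$. Starting at $y(t)$, travel to time $s$ with control $\nu^{\alpha\theta}$, return to time $t$ with control $\nu^\alpha$, and then follow the controls of the cube. For small $\alpha>0$ these curves lie in $G$, and (3.2) applies to their final states. Their duration is at most $3\delta$, so alternative (b) is excluded.

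For $\theta=1$ the first two pieces cancel. For $\theta=0$ the first piece ends at $y(s)$. Alternative (a) thus joins $y(s)$ and $y(t)$ by one arc between the times $s$ and $t$, together with two zigzags having the time pattern of the cube and travelled in opposite senses. Going from the earlier point to the later, the backward duration is at most $\varepsilon$.

The number $\delta$ does not depend on $\varepsilon$. As in (3.3), we obtain a finite partition of $T$, independent of $\varepsilon$, on each interval of which this conclusion holds. Join the pieces and take $\varepsilon$ small. □

A short backward duration cannot be combined with a bound on the number of backward arcs that depends only on $n$.

**Example (7.2)**

Divide $[0,1]$ into $2m$ equal intervals. Let $a$ be smooth, positive inside the odd-numbered intervals and zero elsewhere. Let $\tilde a$ be such a function for the even-numbered intervals. Consider the system in $\mathbb R^3$

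$$\dot p=a(t)u,\qquad\dot q=a(t)\kappa(p),\qquad\dot z=\tilde a(t)\kappa(q),\qquad u=\pm1,$$

for which the zero state is a relaxed trajectory.

A zigzag from $(0,0)$ to $(0,1)$ with backward duration less than $1/(2m)$ has no downward crossing of an even interval. It therefore has exactly one upward crossing of each. Since $z$ returns to zero, $q=0$ on every such crossing.

Cut the zigzag within a forward arc of each of these crossings. Each of the first $m$ pieces passes over an odd interval and has $q=0$ at both ends. By the argument of (6.2), each contains a backward arc. So there are at least $m$ backward arcs.

### §7.2 Conclusions

As far as end points and costs are concerned, the backward arcs of [Lew] can replace relaxed controls whenever (U) holds. For dynamics satisfying (C), the least dimension in which $m$ backward arcs can be forced is $m\log_2m+O(m)$.

Under (U) alone, the worst case has order $n/\log n$, but our upper and lower bounds differ asymptotically by the factor $1/\ln2$. The proof of (5.1) uses the openness of the set on which a rank is maximal, and we do not know whether (2.2) extends to Lipschitz dynamics. The exact value of $\beta(n)$ also remains open.

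## REFERENCES

[A.B.] Ambrosio, L. and Bernard, P.: Uniqueness of Signed Measures Solving the Continuity Equation for Osgood Vector Fields. Rend. Lincei Mat. Appl. 19, 2008, 237–245.

[BCFS] Boscain, U., Cannarsa, D., Franceschi, V. and Sigalotti, M.: Local Controllability Does Imply Global Controllability. C. R. Math. 361, 2023, 1813–1822.

[Bou] Boutaib, Y.: The Accessibility Problem for Geometric Rough Differential Equations. arXiv:2201.12541, 2022.

[Cz] Czerwiński, W., Daviaud, L., Fijalkow, N., Jurdziński, M., Lazić, R. and Parys, P.: Universal Trees Grow Inside Separating Automata: Quasi-Polynomial Lower Bounds for Parity Games. Proc. ACM-SIAM Symposium on Discrete Algorithms, 2019.

[G.S.] Grasse, K.A. and Sussmann, H.J.: Global Controllability by Nice Controls. In 'Nonlinear Controllability and Optimal Control', Ed. H.J. Sussmann, Marcel Dekker, 1990.

[H.W.] Hurewicz, W. and Wallman, H.: Dimension Theory. Princeton University Press, 1941.

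[Kre] Krener, A.J.: A Generalization of Chow's Theorem and the Bang-Bang Theorem to Nonlinear Control Problems. SIAM J. Control 12, 1974, 43–52.

[Lew] Lewis, R.M.: Problem Equivalence and Necessary Conditions of Relaxed Dynamic Programming Type in Optimal Control. Ph.D. Thesis, Imperial College, University of London, 1977.

[Ste] Stefan, P.: Accessible Sets, Orbits, and Foliations with Singularities. Proc. London Math. Soc. 29, 1974, 699–713.

[Sus] Sussmann, H.J.: Orbits of Families of Vector Fields and Integrability of Distributions. Trans. Amer. Math. Soc. 180, 1973, 171–188.

[V.L.] Vinter, R.B. and Lewis, R.M.: The Equivalence of Strong and Weak Formulations for Certain Problems in Optimal Control. SIAM J. Control Optim. 16, 1978, 546–570.

[War] Warga, J.: Optimal Control of Differential and Functional Equations. Academic Press, 1972.
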